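\documentclass[11pt,a4paper]{article}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ext}{ext}

\title{A sharp threshold for transforming generic multiterm matrix equations into the Sylvester equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiterm T-Sylvester equation sets a sum of $k\ge3$ terms $A_iXB_i^{\T}$ or $A_iX^{\T}B_i^{\T}$ equal to $C$, where $X$ is $n\times n$ and $C$ is $m\times m$.
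We prove that, for generic coefficients, a multiplier with four terms transforms it into a nonsingular Sylvester equation if $2m\ge kn$, whereas any such multiplier has at least $2(kn-2m)/(k+1)^2$ terms if $2m<kn$.
In the latter case, if no term is transposed, no finite sequence of matrix products and Sylvester solves is enough, provided that the left and right coefficients are processed separately and semialgebraically.
The threshold comes from a Hall-type criterion for arbitrary systems of linear matrix equations.
Every system of matrix size $N$ that satisfies the criterion with fixed weights has a solution formula with $O(\log N)$ terms, computable in $O(N^3\log^3N)$ arithmetic operations.
For generic systems of fixed proportions, the criterion is necessary and sufficient for a formula with a bounded number of terms.
\end{abstract}

\section{Introduction}
The subject of this paper is the multiterm T-Sylvester equation
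\begin{equation}\label{model}
 \cL(X):=\sum_{i=1}^{l}A_iXB_i^{\T}+\sum_{i=l+1}^{k}A_iX^{\T}B_i^{\T}=C,
\end{equation}
with data $A_i,B_i\in\R^{m\times n}$, $C\in\R^{m\times m}$ and unknown $X\in\R^{n\times n}$, together with systems of such equations in several unknowns of arbitrary sizes.
Multiterm equations occur in model reduction and in discretized partial differential equations~\cite{simoncini,voet}.

Equations with two terms are well understood. Unique solvability is characterized in~\cite{chu,teran18}, and cubic direct solvers exist for single equations and for nonsingular systems with square coefficients~\cite{bartels,teran19}.
Much less is known for $k\ge3$. The generic rank of $\cL$ without transposed terms is studied in~\cite{gesmundo}.
Voet~\cite{voet} records the existence of a cubic direct solver for square multiterm equations as an open question, and constructs approximate inverses with few terms.

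One way to obtain a direct solver is to transform the equation into a Sylvester equation.
Oozawa et al.~\cite{oozawa} did this for the square T-congruence Sylvester equation, and Satake et al.\ extended the transformation to rectangular coefficients.

\begin{theorem}[{\cite[Section 3.1]{satake}}]\label{source}
Let $m\ge n$, $A\in\R^{m\times n}$ and $B\in\R^{n\times m}$. Suppose that $B^{\T}=SA$, where no product of two eigenvalues of $S$, distinct or not, equals $1$.
Then $AX+X^{\T}B=C$ is equivalent to $AX-B^{\T}XS^{\T}=C-(SC)^{\T}$.
\end{theorem}

The proof applies the short multiplier $C\mapsto C-C^{\T}S^{\T}$ to both sides. For $m\le n$, the same authors use a short substitution for $X$ instead.
Both constructions are tied to one particular equation, which raises the question of how far the method reaches.
Ordinary block elimination gives a partial answer: each $n$ spare rows or columns of $C$ remove one term of~\eqref{model}. This leaves two terms when $m\ge\lceil k/2\rceil n$, but it does not indicate whether more is possible.

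We answer the question for~\eqref{model} with generic coefficients and $k\ge3$.
If $2m\ge kn$, four terms suffice to reach a nonsingular Sylvester equation, and if $2m>kn$, then $4\lceil n/(2m-kn)\rceil$ terms give the solution itself (Theorem~\ref{above}).
For a fixed ratio $m/n<k/2$, the number of terms must grow at least linearly in $n$ (Theorem~\ref{below}).
If no term is transposed, the same threshold governs methods with any finite number of Sylvester solves that treat the left and right coefficients separately (Theorem~\ref{scheme}).

These results rest on a criterion for arbitrary systems, in the spirit of Hall's marriage condition.
For any coefficients that satisfy it with fixed weights, it yields a solution formula of logarithmic length and a nearly cubic direct solver (Theorem~\ref{logthm}).
For generic coefficients of fixed proportions, it determines exactly which systems have a solution formula of bounded length (Theorem~\ref{dichotomy}).

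Section 2 sets up the notation and recalls results on quiver representations. Section 3 treats general systems and then equation~\eqref{model}. Section 4 summarizes the results and their limits.

We write $\bm\delta_i$ for the $i$th unit vector and $M^\dagger$ for the Moore--Penrose inverse of $M$.
A collection of real matrices is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$, which holds almost everywhere. Operation counts refer to exact arithmetic.

\section{Preliminaries}
Take any finite system of equations whose left-hand sides are sums of terms $AXB^{\T}$ and $AX^{\T}B^{\T}$.
Adjoin the transposed equations, and give the transposed unknowns their own labels. The system becomes
\begin{equation}\label{system}
 \sum_{t:\,e(t)=e}A_tX_{v(t)}A_{\bar t}^{\T}=C_e\qquad(e\in E).
\end{equation}
Here $v\in V$ labels the unknowns, $e\in E$ the equations and $t\in J$ the terms.
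The bar is an involution without fixed points on each of these sets, it commutes with the maps $v(\cdot)$ and $e(\cdot)$, and
\[
 X_{\bar v}=X_v^{\T},\qquad C_{\bar e}=C_e^{\T},\qquad A_t\in\R^{m_{e(t)}\times n_{v(t)}}.
\]
Each coefficient of the original system, left or right, occurs once in the \emph{family} $A=(A_t)_{t\in J}$.
The sets, the maps and the positive sizes $m_e,n_v$ form the \emph{shape}. The \emph{$s$-fold shape} has all sizes multiplied by $s$.

\begin{definition}
A \emph{multiplier with $r$ terms} is a map $\cG(C)=\sum_{j=1}^rP_jC_{e_j}Q_j^{\T}$ with real $P_j,Q_j$ and $e_j\in E$.
It is a \emph{Sylvester multiplier} for $X_v$ if, for all values of the unknowns, \eqref{system} implies
\begin{equation}\label{target}
 \cG(C)=S_1X_vS_1'^{\T}+S_2X_vS_2'^{\T},
\end{equation}
where $S_i,S_i'$ are fixed real square matrices and the operator on the right is nonsingular.
It is a \emph{solution formula} for $X_v$ if this operator is the identity.
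\end{definition}

The matrices $P_j,Q_j,S_i,S_i'$ may depend on $A$ in any way.
Sylvester multipliers for all unknowns produce the only possible solution, and substitution into~\eqref{system} then decides consistency.

For subspaces $U_v\subset\C^{n_v}$ and numbers $w_e$, put
\[
 A(U)_e:=\sum_{t:\,e(t)=e}A_tU_{v(t)},\qquad \kappa_v(w):=\sum_{t:\,v(t)=v}w_{e(t)}.
\]

\begin{definition}
Nonnegative weights $(w,\alpha)$ with $w_e=w_{\bar e}$ are \emph{admissible} for $A$ if
\begin{equation}\label{hall}
 \sum_{v}\alpha_v\dim U_v\le\sum_{e}w_e\dim A(U)_e\qquad\text{for all subspaces }U_v\subset\C^{n_v}.
\end{equation}
They are \emph{strict} if $\alpha_v+\alpha_{\bar v}>\kappa_v(w)$ for every $v$.
\end{definition}

Note that $\kappa_{\bar v}(w)=\kappa_v(w)$. Testing~\eqref{hall} on a single line gives $\alpha_v\le\kappa_v(w)$.
Inequalities of this type are the semistability conditions of King~\cite{king}.

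Given nonnegative integers $p_e,q_v$ and matrices $\Gamma_t\in\R^{p_{e(t)}\times q_{v(t)}}$, the \emph{blow-up} $A[\Gamma]$ is the block matrix whose $(e,v)$ block is $\sum\Gamma_t\otimes A_t$, summed over $t$ with $e(t)=e$ and $v(t)=v$.
We call $A$ \emph{$(p,q)$-injective} if some blow-up of this format has full column rank.

The family $A$ is a representation of the quiver with arrows $v(t)\to e(t)$.
For complex representations $Z,Y$ of a quiver, with dimension vectors $z,y$, consider the linear map
\begin{equation}\label{ringel}
 (f_x:Z_x\to Y_x)_x\longmapsto(Y_tf_x-f_{x'}Z_t)_{t:\,x\to x'}.
\end{equation}
Write $\ext(z,y)=0$ if it is surjective for some $Z,Y$, and put $\langle z,y\rangle:=\sum_xz_xy_x-\sum_{t:\,x\to x'}z_xy_{x'}$.

\begin{lemma}[{\cite[Theorems 3.3 and 5.4]{schofield}}]\label{scho}
A general representation of dimension $z+y$ has a subrepresentation of dimension $z$ if and only if $\ext(z,y)=0$.
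Moreover, $\ext(z,y)=0$ if and only if $\langle z,y'\rangle\ge0$ for the dimension vector $y'$ of every quotient of a general representation of dimension $y$.
\end{lemma}

Having a subrepresentation of a given dimension is a Zariski closed condition defined over $\mathbb{Q}$.
Consequently, weights that are admissible for one family are admissible for all generic families of the same shape.
We use Lemma~\ref{scho} in the following form.

\begin{lemma}\label{generic}
Let $A^0$ be a generic family, and let $A$ be a generic family of the $s$-fold shape, $s\ge1$.
\begin{enumerate}
\item[(i)] If integer weights $(r,a)$ are admissible for $A^0$, then $A$ is $(r,a)$-injective.
\item[(ii)] For all subspaces $U_v\subset\C^{n_v}$ there are subspaces $U'_v\subset\C^{sn_v}$ such that $\dim U'_v=s\dim U_v$ and $\dim A(U')_e\le s\dim A^0(U)_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider the representation $((A_t^0)^{\T})$ of the opposite quiver, of dimension $y$.
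Its quotients are dual to the tuples $(U_v,W_e)$ with $W_e\supset A^0(U)_e$.
Put $z_e=r_e$ and $z_v=\kappa_v(r)-a_v\ge0$. For such a quotient,
\[
 \langle z,y'\rangle=\sum_er_e\dim W_e-\sum_va_v\dim U_v\ge0.
\]
Hence~\eqref{ringel} is surjective for general $Z,Y$.
For general $Z$, the matrix $[Z_t]_{v(t)=v}$ has nullity $a_v$. Write a basis of its kernel as a stack of blocks $\Gamma_t$.
The map $(g_t)\mapsto(\sum_{v(t)=v}g_t\Gamma_t)_v$ is surjective, and its composition with~\eqref{ringel} is $f\mapsto(\sum_{v(t)=v}Y_tf_{e(t)}\Gamma_t)_v$.
In vectorized form, this is the transpose of the blow-up of the family $(Y_t^{\T})$.
That blow-up therefore has full column rank, and so does the blow-up of the direct sum of $s$ copies of the family.
Thus a maximal minor of $A[\Gamma]$ is a nonzero integer polynomial in $(A,\Gamma)$, which proves (i).

(ii) By taking direct sums, $\ext(z,y)=0$ implies $\ext(sz,sy)=0$. Apply the first part of Lemma~\ref{scho} to the subrepresentation $(U_v,A^0(U)_e)$.
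\end{proof}

A tuple $(A_1,\dots,A_k)$ is \emph{$\varepsilon$-expanding} if $\dim\sum_iA_iU\ge\varepsilon\dim U$ for every complex subspace $U$.

\begin{lemma}[{\cite[Lemma 3.2 and Proposition 3.4]{reineke}}]\label{reineke}
If $m^2+n^2\le kmn$, a generic $k$-tuple of $m\times n$ matrices is $(m/n)$-expanding.
\end{lemma}

\section{Main results}
Section 3.1 constructs multipliers for general systems, and Section 3.2 proves a converse for generic ones. Sections 3.3 and 3.4 concern equation~\eqref{model}.

\subsection{The case of arbitrary coefficients}
The idea is to recombine the terms of $\cG(C)$ so that some can be annihilated from the left and the others from the right.
Let $r_e=r_{\bar e}$ be nonnegative integers and write $\kappa_v=\kappa_v(r)$.
For each $v$, choose a nonsingular matrix $\Theta_v$ of order $\kappa_v$, with rows indexed by the pairs $(t,j)$ such that $v(t)=v$ and $1\le j\le r_{e(t)}$.
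For matrices $P_{ej}$ and $Q_{ej}$, define
\[
 F_{vc}:=\sum_{(t,j)}(\Theta_v)_{(t,j),c}\,P_{e(t)j}A_t,\qquad
 H_{vc}:=\sum_{(t,j)}(\Theta_v^{-\T})_{(t,j),c}\,Q_{e(t)j}A_{\bar t}.
\]
Since $\Theta_v\Theta_v^{-1}=I$, the system~\eqref{system} implies
\begin{equation}\label{split}
 \cG(C):=\sum_e\sum_{j=1}^{r_e}P_{ej}C_eQ_{ej}^{\T}=\sum_v\sum_{c=1}^{\kappa_v}F_{vc}X_vH_{vc}^{\T}.
\end{equation}

\begin{lemma}\label{construct}
Let $A$ be $(r,a)$-injective. For almost all $(\Theta_v)$, one can choose $P_{ej}$ and $Q_{ej}$ so as to give arbitrary values to all $F_{vc}$ with $c\le a_v$ and all $H_{vc}$ with $c>\kappa_v-a_{\bar v}$.
If $a_v+a_{\bar v}>\kappa_v$ for all $v$, then every unknown has a solution formula with $\sum_er_e$ terms.
\end{lemma}
\begin{proof}
Injectivity forces $a_v\le\kappa_v$, because the stack of the $\Gamma_t$ with $v(t)=v$ must have full column rank.
Let $\Gamma_t$ consist of the rows $(t,\cdot)$ of the first $a_v$ columns of $\Theta_v$.
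Let $\Delta_{\bar t}$ consist of the rows $(t,\cdot)$ of the last $a_{\bar v}$ columns of $\Theta_v^{-\T}$.
Up to the order of the blocks, the prescribed matrices form the block rows
\begin{equation}\label{twosys}
 [F_{vc}]=[P_{ej}]\,A[\Gamma],\qquad [H_{vc}]=[Q_{ej}]\,A[\Delta].
\end{equation}
Both blow-ups have format $(r,a)$, and each of $\Gamma$ and $\Delta$ ranges over an open set.
Hence both have full column rank outside a proper algebraic set of $(\Theta_v)$, and~\eqref{twosys} is then solvable.

Under the additional hypothesis, the two ranges of $c$ cover $\{1,\dots,\kappa_v\}$ and both contain $a_v$.
Fix $v_0$. Prescribe $F_{v_0c}=I$ and $H_{v_0c}=I$ for $c=a_{v_0}$, and zero in all other cases. Then~\eqref{split} equals $X_{v_0}$.
\end{proof}

It remains to find a small injective blow-up.
For single tuples, it is known that a Hall condition makes all large blow-ups injective~\cite{kerkmann}, and that blow-ups of size linear in the matrix size suffice for square matrices~\cite{derksen}.
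We show that the slack in strict weights brings the size down to a logarithm.
The comparison of neighbouring blow-ups and the use of a matrix of maximal rank follow ideas in~\cite{blaser,derksen}.

\begin{theorem}\label{logthm}
Fix the index sets and maps of~\eqref{system}, and fix strict weights $(w,\alpha)$.
Let $A$ be any family, generic or not, for which these weights are admissible and all sizes are at most $N$, where $N\ge2$.
Then every unknown has a solution formula with $O(\log N)$ terms.
In particular, \eqref{system} has at most one solution. A randomized algorithm finds it, or detects inconsistency, with probability one in $O(N^3\log^3N)$ arithmetic operations.
The implied constants depend only on the fixed data.
\end{theorem}
\begin{proof}
We first derive a difference inequality for the nullities of the blow-ups, then solve it, and finally apply Lemma~\ref{construct}.
Equations of weight zero are discarded. Since $\alpha_{\bar v}\le\kappa_v(w)$, strictness gives $\alpha_v>0$.

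Let $h(p,q)$ be the least nullity of a blow-up of format $(p,q)$, and suppose that all $p_e\ge1$.
Choose $\Gamma$ so that $M=A[\Gamma]$ has maximal rank, as does each blow-up obtained from it by deleting one block row or block column.
A vector in $\ker M$ consists of blocks $\xi_{vc}\in\R^{n_v}$ with $1\le c\le q_v$. Let $U_v$ be the span of these blocks, over all $c$ and all kernel vectors.
Deleting the block column $(v,q_v)$ imposes $\xi_{vq_v}=0$. Writing $1_v$ and $1_e$ for unit increments, we get
\[
 h(p,q)-h(p,q-1_v)\le\dim U_v\qquad(q_v\ge1).
\]
Every blow-up $M'$ of the same format maps $\ker M$ into the range of $M$, since otherwise $M+\epsilon M'$ would have larger rank for small $\epsilon\neq0$~\cite{flanders}.
Take $M'=A[\Gamma']$, where $\Gamma'$ has a single nonzero entry, in row $p_e$ of some $\Gamma'_t$ with $e(t)=e$.
It follows that the range of $M$ contains a copy of $A(U)_e$ supported in the block row $(e,p_e)$. Deleting that block row gives
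\[
 h(p-1_e,q)-h(p,q)\ge\dim A(U)_e.
\]
These two bounds and~\eqref{hall} yield
\begin{equation}\label{walk}
 \sum_{v:\,q_v\ge1}\alpha_v\{h(p,q)-h(p,q-1_v)\}\le\sum_ew_e\{h(p-1_e,q)-h(p,q)\}.
\end{equation}
That is, $h(p,q)$ is at most a weighted average of its values at smaller arguments.

For $0<\lambda<\min_v\alpha_v$, put $x_v=(1-\lambda/\alpha_v)^{-1}$, $y_e=1+\lambda/w_e$ and
\[
 f(p,q):=\sum_{v,e}n_v\,\frac{x_v^{q_v}-1}{x_v-1}\,y_e^{-p_e}.
\]
Substitute the summand $(v,e)$ of $f$ for $h$ in~\eqref{walk}. If $q_v=0$, both sides vanish.
Otherwise the left side is $n_v\alpha_vx_v^{q_v-1}y_e^{-p_e}$ and the right side is $n_v\alpha_v(x_v^{q_v-1}-x_v^{-1})y_e^{-p_e}$.
Thus $f$ satisfies the reverse of~\eqref{walk}.
If some $p_e=0$, then $h(p,q)\le\sum_vn_vq_v\le f(p,q)$. Induction on $\sum p_e+\sum q_v$ now shows that $h\le f$ everywhere.

Choose $\theta\in(0,1)$ with $\theta(\alpha_v+\alpha_{\bar v})>\kappa_v(w)$ for all $v$.
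As $\lambda\to0$, both $\alpha_v\log x_v$ and $w_e\log y_e$ are $\lambda+O(\lambda^2)$.
We can therefore fix $\lambda$ and $\eta>0$ such that $\theta\alpha_v\log x_v-w_e\log y_e\le-\eta$ for all $v,e$.
Set $r_e=\lceil\tau w_e\rceil$ and $a_v=\lfloor\theta\tau\alpha_v\rfloor$. Then $h(r,a)=O(N\exp(-\eta\tau))$.
If $\tau$ is a sufficiently large constant multiple of $\log N$, the integer $h(r,a)$ is zero, and also $a_v+a_{\bar v}>\kappa_v(r)$.

Lemma~\ref{construct} now gives the formulas. The algorithm draws the $\Theta_v$ from a Gaussian distribution, solves the systems~\eqref{twosys}, whose dimensions are $O(N\log N)$, evaluates $\cG(C)$, and substitutes the result into~\eqref{system}.
\end{proof}

For the equation of Theorem~\ref{source}, the two spaces on the right of~\eqref{hall} are $AU_v+U_{\bar v}$ and $B^{\T}U_v+U_{\bar v}$.
Their sum contains $AU_v+B^{\T}U_v$ and their intersection contains $U_{\bar v}$.
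Hence Theorem~\ref{logthm} applies, with $w=1$, $\alpha_v=\varepsilon$ and $\alpha_{\bar v}=1$, whenever $(A,B^{\T})$ is $\varepsilon$-expanding for a fixed $\varepsilon>1$.

\subsection{The case of generic coefficients}
For generic coefficients the logarithm disappears, and strict weights become necessary as well.

\begin{theorem}\label{dichotomy}
Fix a shape and a generic family $A^0$ of that shape. For $s\ge1$, consider the system~\eqref{system} with any generic family of the $s$-fold shape.
\begin{enumerate}
\item[(i)] If $A^0$ has strict admissible weights, then every unknown has a solution formula whose number of terms is bounded independently of $s$.
\item[(ii)] Otherwise, some unknown has no solution formula with fewer than $\sqrt s/|J|$ terms.
\item[(iii)] If $A^0$ has no admissible weights with $\alpha_v+\alpha_{\bar v}\ge\kappa_v(w)>0$ for all $v$, then some unknown has no Sylvester multiplier with fewer than $\sqrt s/|J|$ terms.
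\end{enumerate}
\end{theorem}

The admissible weights form a rational polyhedral cone, whose inequalities can be listed recursively by Lemma~\ref{scho}. The alternatives are therefore decided by linear programming.
The proof extracts approximately admissible weights from any multiplier.

\begin{lemma}\label{extract}
Let $A$ be generic, and suppose that $X_{v_0}$ has a Sylvester multiplier with $\rho$ terms.
Then there are nonnegative integers $r_e=r_{\bar e}\le\rho$ and $a_v$ with the following properties, where $\kappa_v=\kappa_v(r)$.
\begin{enumerate}
\item[(i)] $\kappa_{v_0}\ge1$, and $a_v+a_{\bar v}\ge\kappa_v$ for all $v$. If the multiplier is a solution formula, the inequality is strict at $v_0$.
\item[(ii)] For all subspaces $U_v\subset\C^{n_v}$,
\[
 \sum_va_v\dim U_v\le\sum_er_e\dim A(U)_e+\sum_v\bigl\lfloor(\kappa_v+1)^2/4\bigr\rfloor.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
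We obtain (i) from one scalar consequence of~\eqref{target}, and (ii) by differentiating with respect to $A$.

The pencils $(S_1,S_2)$ and $(S_1',S_2')$ in~\eqref{target} are regular, since the operator is nonsingular~\cite{chu}.
Hence there are real vectors $\bm u,\bm u'$ such that each of the pairs
\[
 \bm x_i:=S_i^{\T}\bm u\quad(i=1,2),\qquad \bm y_i:=S_i'^{\T}\bm u'\quad(i=1,2)
\]
has $\bm\delta_1$ in its span.
Write $\bm u^{\T}\cG(C)\bm u'=\frac12\sum_e\operatorname{tr}(Y_e^{\T}C_e)$ with $Y_{\bar e}=Y_e^{\T}$. Each term of $\cG$ contributes at most a matrix of rank one to $Y_e$, so $r_e:=\rank Y_e\le\rho$.
Factor $Y_e=R_eR_{\bar e}^{\T}$, with factors of full column rank $r_e$, and put
\[
 \Phi_v:=[A_t^{\T}R_{e(t)}]_{t:\,v(t)=v}\in\R^{n_v\times\kappa_v}.
\]
We order the blocks of $\Phi_v$ and $\Phi_{\bar v}$ so that $t$ and $\bar t$ correspond.
Comparing the coefficients of the unknowns in~\eqref{target} gives
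\[
 \Phi_v\Phi_{\bar v}^{\T}=0\quad(v\ne v_0,\bar v_0),\qquad
 \Phi_{v_0}\Phi_{\bar v_0}^{\T}=M:=\bm x_1\bm y_1^{\T}+\bm x_2\bm y_2^{\T}.
\]
The matrix $M$ is the image of $\bm u\bm u'^{\T}$ under the adjoint of a nonsingular operator. So $M\ne0$, and $\kappa_{v_0}\ge1$.

Define $a_v:=\dim\{\gamma:\Phi_v\gamma\in\R\bm\delta_1\}$. This is the nullity of $\Phi_v$, increased by one if $\bm\delta_1$ lies in the range of $\Phi_v$.
By Sylvester's rank inequality, the nullities of $\Phi_v$ and $\Phi_{\bar v}$ add up to at least $\kappa_v-\rank(\Phi_v\Phi_{\bar v}^{\T})$.
This proves (i) for $v\ne v_0,\bar v_0$.
If $\rank M=2$, then $\bm\delta_1$ lies in the ranges of both $M$ and $M^{\T}$.
If $\rank M=1$, one of the two pairs is linearly dependent, and $\bm\delta_1$ lies in at least one of these ranges.
In either case $a_{v_0}+a_{\bar v_0}\ge\kappa_{v_0}$.
For a solution formula we take $\bm u=\bm u'=\bm\delta_1$, so that $M=\bm\delta_1\bm\delta_1^{\T}$ and the inequality is strict.

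For (ii), choose a basis $\Gamma^{(v)}\in\R^{\kappa_v\times a_v}$ of the space defining $a_v$ such that $\Phi_v\Gamma^{(v)}$ has entries $0$ and $1$. Denote its row blocks by $\Gamma_t$.
The entries of $A$ are algebraically independent, so any real family $\dot A$ is the image of $A$ under some derivation of the field $\R$.
Applying this derivation to $\Phi_v\Gamma^{(v)}$ gives
\begin{equation}\label{deriv}
 -\sum_{v(t)=v}\dot A_t^{\T}R_{e(t)}\Gamma_t=\sum_{v(t)=v}A_t^{\T}\dot R_{e(t)}\Gamma_t+\Phi_v\dot\Gamma^{(v)}\qquad(v\in V).
\end{equation}
The matrices $R_e$ and $\Gamma^{(v)}$ have full column rank. As $\dot A$ varies, the left side therefore takes all values in $\bigoplus_v\R^{n_v\times a_v}$.
Thus the right side, regarded as a linear map of $(\dot R,\dot\Gamma)$, is surjective, and it remains so over $\C$.

Multiply its $v$th component on the left by the transpose of a basis matrix of $U_v$. The resulting map is onto a space of dimension $\sum_va_v\dim U_v$.
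It depends on each column of $\dot R_e$ only through its pairing with $A(U)_e$, and the terms $\Phi_v\dot\Gamma^{(v)}$ contribute at most $\sum_va_v\rank\Phi_v$ dimensions.
Since $a_v+\rank\Phi_v\le\kappa_v+1$, we obtain (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dichotomy}]
In (i), the weights can be taken to be integers, because the cone is rational. Lemmas~\ref{generic}(i) and~\ref{construct} then give the claim.

For (ii) and (iii), suppose that $X_{v_0}$ has a Sylvester multiplier with $\rho<\sqrt s/|J|$ terms, and take $(r,a)$ from Lemma~\ref{extract}.
Since $\sum_v\kappa_v\le|J|\rho$, the error term in that lemma is at most $\sum_v\kappa_v^2<s$.
By Lemma~\ref{generic}(ii), all subspaces $U_v\subset\C^{n_v}$ satisfy
\[
 s\Bigl(\sum_va_v\dim U_v-\sum_er_e\dim A^0(U)_e\Bigr)<s.
\]
The expression in parentheses is an integer, so $(r,a)$ is admissible for $A^0$.
If every unknown has such a multiplier, add the resulting weights over all $v_0$.
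By Lemma~\ref{extract}(i), the sum satisfies the inequalities in (iii), and it is strict if all the multipliers are solution formulas.
\end{proof}

As an example, consider recovering $X\in\R^{n\times n}$ from $g$ generic sketches $A_iXB_i^{\T}=C_i\in\R^{m\times m}$.
If $m\le n/2$, testing~\eqref{hall} on the whole space gives $\alpha_v,\alpha_{\bar v}\le\kappa_v/2$. So there is no formula of bounded length, however large the fixed number $g$ is.

In contrast, $g=5$ suffices for every fixed ratio $1/2<m/n\le2/3$.
To see this, let $u=\dim U$ and $u_i=\dim A_iU$.
By Lemma~\ref{scho}, the map~\eqref{ringel} for the dimensions of this subrepresentation and its quotient is surjective, so
\[
 u(n-u)\ge\sum_{i=1}^5(u-u_i)(m-u_i).
\]
Each summand is convex and strictly decreasing in $u_i\le\min(u,m)$.
If $\sum u_i<5um/n$, the right side would exceed $5u(n-u)m(n-m)/n^2\ge u(n-u)$, which is impossible.
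Hence $w=1$ and $\alpha=5m/n$ are strict admissible weights.

\subsection{The case $2m\ge kn$}
For equation~\eqref{model} we have $V=\{v,\bar v\}$ and $E=\{e,\bar e\}$.
The terms of $e$ carry the matrices $A_i$, those of $\bar e$ carry the $B_i$, and each label in $V$ occurs in $k$ terms.

\begin{theorem}\label{above}
Let $k\ge3$ and $0\le l\le k$, and let the coefficients of~\eqref{model} be generic.
\begin{enumerate}
\item[(i)] If $2m\ge kn$, there is a multiplier $\cG$ with four terms that transforms~\eqref{model} into a nonsingular Sylvester equation
\[
 SX+XS'^{\T}=\cG(C).
\]
For fixed $k$, a randomized algorithm computes $\cG$, $S$ and $S'$ with probability one in $O(m^3)$ operations.
\item[(ii)] If $2m>kn$, there is a solution formula with $4\lceil n/(2m-kn)\rceil$ terms.
\end{enumerate}
\end{theorem}
\begin{proof}
We first obtain weights from expanding tuples and prove (ii). We then construct the multiplier in (i) and check nonsingularity at one special point.

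Let $(A_i)$ be $\varepsilon$-expanding and take $B_i=A_i$.
Then $A(U)_e+A(U)_{\bar e}=\sum_iA_i(U_v+U_{\bar v})$, and $A(U)_e\cap A(U)_{\bar e}$ contains $\sum_iA_i(U_v\cap U_{\bar v})$. Therefore
\begin{equation}\label{modular}
 \dim A(U)_e+\dim A(U)_{\bar e}\ge\varepsilon(\dim U_v+\dim U_{\bar v}).
\end{equation}
So if one $\varepsilon$-expanding tuple of the given size exists, \eqref{modular} holds for generic $A_i,B_i$. This observation is valid for any number of terms.

For (ii), Lemma~\ref{reineke} applies when $n\le m\le(k-1)n$, and larger $m$ is handled by adding zero rows. We may thus take $\varepsilon=\min(m/n,k-1)$.
With $\sigma=\lceil n/(2m-kn)\rceil$ we have $k\sigma+1\le2\sigma\varepsilon$.
Hence $r_e=r_{\bar e}=2\sigma$ and $a_v=a_{\bar v}=k\sigma+1$ are admissible. They are strict because $\kappa_v=2k\sigma$.
Lemmas~\ref{generic}(i) and~\ref{construct} prove (ii).

For (i), use~\eqref{split} with $r_e=r_{\bar e}=2$ and $a_v=a_{\bar v}=k$, so that $\kappa_v=2k$.
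Prescribe $F_{vk}=I$ and $H_{v,k+1}=I$, and set all other prescribed matrices to zero.
Whenever both blow-ups in~\eqref{twosys} have full column rank, solve~\eqref{twosys} with $A[\Gamma]^\dagger$ and $A[\Delta]^\dagger$. This gives
\begin{equation}\label{sylv}
 \cG(C)=F_{v,k+1}X+XH_{vk}^{\T}.
\end{equation}
The determinant of the operator in~\eqref{sylv} is a rational function over $\mathbb{Q}$ of the coefficients and of $\Theta_v,\Theta_{\bar v}$.
It suffices to find one point at which both blow-ups have full column rank and this determinant is nonzero.

There is a $(k/2)$-expanding tuple of only $k-1$ matrices of size $m\times n$.
Indeed, the $k\times2$ matrices $[\bm\delta_i,\bm\delta_{i+1}]$, $1\le i\le k-1$, send each line to a span of dimension $k-1$ and the plane to $\C^k$.
The vectors $\bm\delta_1,\dots,\bm\delta_{\lceil k/2\rceil}$, completed by zero vectors, give such a tuple of size $\lceil k/2\rceil\times1$.
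Expansion is preserved by direct sums, as one sees by intersecting $U$ with one summand and projecting it to the other.
These blocks give the size $\lceil kn/2\rceil\times n$, and we add zero rows.

Now put $A_k=B_k=0$ and keep the other coefficients generic.
By~\eqref{modular} and Lemma~\ref{generic}(i), the family of the first $k-1$ terms is $(r,a)$-injective.
For $x\in\{v,\bar v\}$, place last the two rows of $\Theta_x$ that belong to the vanishing term, and set $\Theta_x=\operatorname{diag}(\Theta_x^0,I_2)\Pi$, where
\begin{align*}
 \Pi&=[\bm\delta_1,\dots,\bm\delta_{k-2},\ \bm\delta_{k-1}+\bm\delta_{2k},\ \bm\delta_k+\bm\delta_{2k-1}\mid\bm\delta_k,\ \bm\delta_{k-1},\ \bm\delta_{k+1},\dots,\bm\delta_{2k-2}],\\
 \Pi^{-\T}&=[\bm\delta_1,\dots,\bm\delta_{k-2},\ \bm\delta_{2k},\ \bm\delta_{2k-1}\mid\bm\delta_k-\bm\delta_{2k-1},\ \bm\delta_{k-1}-\bm\delta_{2k},\ \bm\delta_{k+1},\dots,\bm\delta_{2k-2}].
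\end{align*}
The last two rows have no effect on $F_{xc}$ or $H_{xc}$.
Without them, the first $k$ columns of $\Theta_x$ are those of $\Theta_x^0$, and the last $k$ columns of $\Theta_x^{-\T}$ are those of $(\Theta_x^0)^{-\T}$ in a different order.
Thus both blow-ups have full column rank for almost all $\Theta_v^0,\Theta_{\bar v}^0$.
Furthermore, without those rows, columns $k$ and $k+1$ of $\Pi$ coincide and column $k$ of $\Pi^{-\T}$ vanishes.
Hence $F_{v,k+1}=F_{vk}=I$ and $H_{vk}=0$, so the operator in~\eqref{sylv} is the identity.

It follows that for generic coefficients almost every choice of $\Theta_v,\Theta_{\bar v}$ works. The systems~\eqref{twosys} have dimensions $O(m)$, which gives the operation count.
\end{proof}

For example, a generic three-term equation with $m=3n/2$ is solved by two linear systems of order $O(n)$, a few matrix products and one Sylvester solve. Block elimination would require $m\ge2n$.

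\subsection{The case $2m<kn$}
Below the threshold, short multipliers do not exist, even though the equation may be heavily overdetermined.

\begin{theorem}\label{below}
Let the coefficients of~\eqref{model} be generic.
If $2m<kn$, every Sylvester multiplier has at least $2(kn-2m)/(k+1)^2$ terms.
If $2m\ge kn$, the number $\rho$ of terms of every solution formula satisfies
\begin{equation}\label{sharp}
 n\le\rho(2m-kn)+(k\rho+1)^2/2.
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{extract} to a multiplier with $\rho$ terms, taking $U_v=U_{\bar v}=\C^n$.
With $y=r_e$, we have $1\le y\le\rho$, $\kappa_v=ky$ and
\[
 (a_v+a_{\bar v})n\le2ym+(ky+1)^2/2.
\]
Since $a_v+a_{\bar v}\ge ky$, it follows that $y(kn-2m)\le(k+1)^2y^2/2$. This is the first claim.
For a solution formula, $a_v+a_{\bar v}\ge ky+1$, which gives~\eqref{sharp}.
\end{proof}

By~\eqref{sharp}, the length in Theorem~\ref{above}(ii) is optimal up to an absolute constant factor when $k$ and $m/n$ are fixed and $n$ is large.
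At $2m=kn$, the Sylvester solve cannot be replaced by a formula of bounded length.

One might hope to go below the threshold by using many transformations in succession.
We exclude this for methods that, like the Bartels--Stewart algorithm, decompose the left and right coefficients separately.
Let $l=k$. For the rest of the discussion of such methods, write $A=[A_1,\dots,A_k]$, $B=[B_1,\dots,B_k]$ and $d=kn-2m$.

\begin{definition}
A \emph{separated scheme} is a finite sequence of steps starting from $C$. Each step produces a matrix $Z$ from earlier matrices $Z',Z''$ in one of these ways:
\begin{enumerate}
\item[(S1)] $Z=Z'+Z''$ or $Z=P(A)Z'Q(B)^{\T}$;
\item[(S2)] $Z$ solves $S(A)Z+ZS'(B)^{\T}=Z'$;
\item[(S3)] $Z$ solves a square linear system $K(f(A),g(B))\operatorname{vec}(Z)=\operatorname{vec}(Z')$, where $K$ has polynomial entries and $f$ has at most $d$ real components.
\end{enumerate}
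The functions $P,Q,S,S',f,g$ are semialgebraic, and the matrices may be complex and of any size.
The scheme \emph{solves}~\eqref{model} if, for almost all $(A,B)$, its systems are nonsingular and its last matrix equals $X$ whenever $C=\cL(X)$.
\end{definition}

Exact Schur, singular value and generalized Schur decompositions can all be chosen semialgebraically.
Step (S3) permits, for instance, Gaussian elimination on real $k$-term subproblems of order at most $\sqrt{d/k}$.
The proof below counts information by gradients, in the spirit of Abelson~\cite{abelson}.

\begin{theorem}\label{scheme}
Let $l=k\ge3$. A separated scheme that solves~\eqref{model} exists if and only if $2m\ge kn$. In particular, none exists for $m=n$.
\end{theorem}
\begin{proof}
If $2m\ge kn$, use the proof of Theorem~\ref{above}(i) with a fixed suitable $(\Theta_v,\Theta_{\bar v})$.
For $l=k$ both blow-ups are block diagonal, so $P_{\bar ej}=0$. The matrices $P_{ej}$ and $S$ depend only on $A$, while $Q_{ej}$ and $S'$ depend only on $B$. This is a separated scheme.

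Now let $d\ge1$, and suppose that a scheme exists. We show that one of its steps is singular on an open part of a manifold, and then that it is singular on an open set of all $(A,B)$.
Let
\[
 \mathcal I:=\{(A,B):\rank A=\rank B=m,\ AB^{\T}=0\}.
\]
This is a nonempty manifold, and its projections to $A$ and to $B$ are submersions.
List the eigenvalues $\lambda_i(A)$ and $\mu_j(B)$ of the matrices in each step (S2) in lexicographic order. Their real and imaginary parts are semialgebraic.
Outside closed nowhere dense sets of $A$ and of $B$, these functions and all functions in the scheme are smooth and have locally constant rank.
Removing the exceptional points leaves a dense open subset of $\mathcal I$.

At each remaining point, some step is singular. Otherwise, by continuity, the scheme would recover $X=I$ from $\cL(I)=AB^{\T}=0$, although it is linear in $C$.
There are finitely many steps, and singularity is a closed condition. Hence, on some nonempty open set $\mathcal O\subset\mathcal I$, a single relation
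\begin{equation}\label{relation}
 \det K(f(A),g(B))=0\qquad\text{or}\qquad\lambda_i(A)+\mu_j(B)=0
\end{equation}
holds throughout.

We claim the following. If $f$ is smooth, has locally constant rank and has at most $d$ real components, then any relation between $f(A)$ and $B$ that holds on $\mathcal O$ also holds on a full neighbourhood of some point of $\mathcal O$.

Fix $(A,B)\in\mathcal O$, and let $\mathcal W\subset\R^{m\times kn}$ be spanned by the gradients of the components of $f$ at $A$.
The row space of $B$ is cut out from $\ker A$ by $d$ linear conditions. Perturb these conditions one at a time.
Each can be made to reduce the dimension of the space of matrices in $\mathcal W$ whose rows satisfy all conditions so far, unless that space is already zero.
Since $\dim\mathcal W\le d$, a small change of $B$ within $\mathcal O$ ensures that no nonzero matrix in $\mathcal W$ has all its rows in the row space of $B$.

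The matrices with all rows in that row space form the orthogonal complement of $\{A':A'B^{\T}=0\}$. Thus $f$ keeps its rank at $A$ when restricted to this subspace.
Let $\Lambda$ be the local image manifold of $f$. Then $(A',B')\mapsto(f(A'),B')$ is a submersion from $\mathcal I$ to $\Lambda\times\R^{m\times kn}$ at $(A,B)$.
The relation therefore holds near $(f(A),B)$ in $\Lambda\times\R^{m\times kn}$, and the claim follows by continuity of $f$.

The claim applies directly to the first relation in~\eqref{relation}. For the second, apply it to the real part, shrink $\mathcal O$ to the neighbourhood obtained, and apply it to the imaginary part.
In both cases a step is singular on a nonempty open set of $(A,B)$, a contradiction.
\end{proof}

Finally, the adjoint operator
\[
 Y\longmapsto\sum_{i\le l}A_i^{\T}YB_i+\sum_{i>l}B_i^{\T}Y^{\T}A_i
\]
has the form~\eqref{model} with $m$ and $n$ interchanged.
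The adjoint of a multiplier is a \emph{substitution} $X=\mathcal H(\tilde X)$, that is, a sum of terms $P\tilde XQ^{\T}$ and $P\tilde X^{\T}Q^{\T}$ with $\tilde X\in\R^{m\times m}$.
Theorems~\ref{above} and~\ref{below} thus give the underdetermined case.

\begin{corollary}\label{under}
Let $k\ge3$, and let the coefficients of~\eqref{model} be generic.
If $2n\ge km$, a substitution with four terms turns~\eqref{model} into a nonsingular Sylvester equation for $\tilde X$.
If $2n>km$, a substitution with $4\lceil m/(2n-km)\rceil$ terms turns it into $\tilde X=C$.
If $2n<km$, every substitution that gives a nonsingular generalized Sylvester equation with square coefficients has at least $2(km-2n)/(k+1)^2$ terms.
\end{corollary}

\section{Conclusion}
Table~\ref{summary} collects the results for equation~\eqref{model}.
For generic coefficients, the methods of multipliers and substitutions extend to any number of terms, and they stop at the aspect ratio $k/2$.
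For general systems, strict admissible weights give a nearly cubic direct solver, and they characterize the generic shapes that have solution formulas of bounded length.

Three limits should be noted. The lower bounds concern the stated classes of methods, not all algorithms.
For general systems whose weights satisfy only the weak inequalities in Theorem~\ref{dichotomy}(iii), we have not decided whether short Sylvester multipliers exist.
Numerical stability has not been analysed.

\begin{table}[htbp]
\centering
\caption{Number of terms needed for the generic equation~\eqref{model}, with $k\ge3$ and $m/n\ge1$ fixed and $n\to\infty$. By Corollary~\ref{under}, the first two rows hold for substitutions when $m$ and $n$ are interchanged.}\label{summary}
\begin{tabular}{c||c|c|c}
\hline
 & $m/n<k/2$ & $m/n=k/2$ & $m/n>k/2$\\
\hline\hline
Sylvester multiplier & $\Omega(n)$ & at most $4$ & at most $4$\\
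\hline
solution formula & $\Omega(n)$ & $\Omega(\sqrt n)$ & at most $4\lceil n/(2m-kn)\rceil$\\
\hline
separated scheme ($l=k$) & does not exist & exists & exists\\
\hline
\end{tabular}
\end{table}

\end{document}
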